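# Sharp Limits of Disturbance Rejection with Bounded Thrust for a Load Held by Three to Five Quadrotor UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-gain feedback can make the error of a cable-suspended load under bounded disturbances arbitrarily small. We ask whether this remains possible with bounded thrust. We consider three to five identical quadrotors holding a rigid load at a fixed pose by identical cables, with no three attachment points collinear. The thrust vectors are the inputs, and drag and collisions are ignored. The thrust bound $U$ is large compared with the weight and with the disturbance bound $\delta$.

For inelastic cables, the error can be driven to zero if and only if the attachment points are *balanced*, meaning that some of the quadrotors can whirl on their cables without shaking the load. The whirling speed then grows without bound. Three points are balanced exactly when they form an equilateral triangle. Four are balanced exactly when three of them do, or when they split into two pairs of equal separation. For sufficiently stiff elastic cables, with stiffness of order $\epsilon^{-2}$, damping of order $\epsilon^{-1}$ and a small limit on elongation, the best ultimate bound has order $\epsilon^2\delta^2/U$ in the balanced case and $\delta^2/U^2$ otherwise.

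## I. Introduction

Teams of aerial robots can carry and orient loads that are too heavy for one vehicle. For a rigid load on inelastic cables, differential flatness [4], geometric tracking control [3] and disturbance estimation [5] are well developed. Goodman, Cely, Beckers and Colombo [1] treat four identical quadrotors with stiff, damped elastic cables and reduce this model to the inelastic one by singular perturbation. Their Theorem 2 states that, in the reduced model, suitable gains make the ultimate bound under unstructured bounded disturbances arbitrarily small. A similar result for a rod appears in [2].

That theorem places no limit on the thrust. With fewer than six cables, some wrenches can be opposed only by turning the cables, and turning them faster seems to require more thrust. One therefore expects bounded thrust to impose a positive error floor. We show that it does, except for special attachment geometries. The rectangle simulated in [1] is one of the exceptions.

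The mechanism is centrifugal tension. A highly tensioned cable needs only a small deflection to produce a given lateral force, and a whirling quadrotor generates tension without spending thrust. Foss et al. [10] use such tension to save power with a point-mass load, and leave its effect on robustness, as well as rigid loads, for future work. The theory of non-stop carriers [8], [9] constructs periodic internal forces that keep a rigid load still. Such motions exist for general geometries, because the carriers are allowed to force them. Here we need motions that sustain themselves at high speed, which is a version of the classical balancing problem for rotating masses [11]. To our knowledge, no earlier work determines the least error attainable with bounded thrust in the model of [1].

**Contribution:** Under the assumptions in the abstract, we prove the following.

(i) We classify the balanced sets of three and four points (Proposition 1).

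(ii) We construct controllers that start from a suitable state of rest, use the load acceleration as in [1], keep the cables taut and respect the thrust bound. For balanced points and inelastic cables, the error is $O(t^{-2})$ under every disturbance of size at most $\delta$ (Theorem 1).

(iii) For unbalanced points, a single periodic disturbance forces an error of order $\delta^2/U^2$. This holds however stiff the cables are, and even if the disturbance is known in advance (Theorem 2).

(iv) No causal controller improves on the orders obtained in the balanced case, including the rate $t^{-2}$ (Theorem 3).

The lower bounds do not assume that the quadrotors stay near a hover.

Section II states the problem and Section III introduces balanced whirls. Section IV contains the control design and the lower bounds, and Section V gives an example. The classification and three lemmas are proved in the Appendix.

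## II. Modelization and Problem Statement

Consider $n\in\{3,4,5\}$ quadrotors of mass $m_Q$ and a load of mass $m_L$ and inertia $J_L\succ0$. Massless cables of rest length $L$ join the centers of mass of the quadrotors to points $r_1,\dots,r_n$ of the load, **no three of which are collinear**. The desired pose is $x_L=0$, $R_L=I$. Units are fixed throughout.

| Symbol | Description |
|---|---|
| $x_L,\ R_L,\ \Omega_L$ | Position, attitude and body angular velocity of the load |
| $e_L=(x_L,\log R_L)\in\mathbb R^6$ | Pose error |
| $\mu=(m_L\dot x_L,\ R_LJ_L\Omega_L)$ | Momentum of the load |
| $p_j=x_L+R_Lr_j$ | Position of attachment point $j$ |
| $l_j,\ b_j\in S^2,\ T_j$ | Length, direction and tension of cable $j$ |
| $y_j=p_j+l_jb_j$ | Position of quadrotor $j$ |
| $F_j=T_jb_j,\quad \rho_j=T_j/l_j$ | Cable force on the load, and tension per unit length |
| $w_j(v)=(v,\ r_j\times v)$ | Wrench of a force $v$ applied at $r_j$ |
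| $G=(-m_Lge_3,\ 0)$ | Wrench of gravity |

*Table I: Nomenclature. The vector $q_j$ of [1] is $-b_j$.*

In Newton–Euler form, the model is

$$m_Q\ddot y_j=u_j-m_Qge_3-F_j,\tag{1}$$

$$\dot\mu=\sum_j(F_j,\ R_Lr_j\times F_j)+G+\Delta,\tag{2}$$

$$T_j=k(l_j-L)+c\,\dot l_j,\qquad k=\bar k/\epsilon^2,\quad c=\bar c/\epsilon,\tag{3}$$

where $\bar k,\bar c>0$. By $\epsilon=0$ we mean the inelastic model, in which $l_j\equiv L$, the $T_j$ are constraint forces and $1/k:=0$.

As in the disturbance analysis of [1], the inputs are the thrust vectors $u_j\in\mathbb R^3$. A *disturbance* is a measurable wrench $\Delta:[0,\infty)\to\mathbb R^6$ on the load with $|\Delta|\le\delta$, where $\delta>0$.

**Definition 1.** A *design* consists of an initial state and a causal map $\Delta\mapsto u$. Causality means that disturbances which agree on $[0,t)$ give thrusts which agree on $[0,t)$. Fix an elongation limit $0<\sigma\le L/2$. A design is *admissible* if, for every disturbance, the motion exists for all $t\ge0$ and

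$$|u_j|\le U,\qquad T_j\ge0,\qquad |l_j-L|\le\sigma.\tag{4}$$

The *best ultimate bound* is

$$\mathcal E_\epsilon(U,\delta)=\inf_{\text{admissible designs}}\ \sup_\Delta\ \limsup_{t\to\infty}|e_L(t)|.$$

This definition covers static, dynamic and time-varying feedback.

The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ involve constants that depend only on $m_Q,m_L,J_L,L,g,r_j,\bar k,\bar c,\sigma$. They never depend on $U,\delta,\epsilon$ or $t$. For small $e_L$ we will often use

$$M\dot e_L=\mu+O(|e_L||\mu|),\qquad M=\operatorname{diag}(m_LI,J_L).\tag{5}$$

## III. Balanced Whirls

At high speed, gravity and thrust are negligible. If the load is still, each quadrotor on an inelastic cable then moves uniformly along a great circle. The load can remain still only if the centrifugal wrenches cancel.

**Definition 2.** A *balanced whirl* is a nonempty set $S\subset\{1,\dots,n\}$ together with curves $s_j(\varphi)=\alpha_j\cos\varphi+\beta_j\sin\varphi$, $j\in S$, where each pair $\alpha_j,\beta_j$ is orthonormal, such that

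$$\sum_{j\in S}w_j(s_j(\varphi))=0\qquad\text{for all }\varphi.\tag{6}$$

The attachment points are *balanced* if such a whirl exists.

Necessarily $|S|\ge3$. One unit force cannot vanish, and $S=\{1,2\}$ would require $(r_1-r_2)\times s_1(\varphi)\equiv0$.

**Proposition 1.** *Three points are balanced if and only if they form an equilateral triangle. Four points are balanced if and only if three of them form an equilateral triangle or, after relabeling,*

$$|r_1-r_2|=|r_3-r_4|.$$

*Proof:* See Appendix A. $\square$

**Remark 1.** The four points need not be coplanar, and the mass distribution of the load plays no role. Parallelograms and isosceles trapezoids are balanced, while a generic triple or quadruple is not. For five points we keep (6), a finite system of polynomial equations, as the criterion.

## IV. Control Design for Position and Attitude Regulation of the Rigid Load

### A. Error dynamics and control design

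We prescribe the cable forces and recover the thrusts from them, as in [4]. The forces consist of a large internal stress, a constant part that carries the weight, and a correction. The correction uses the standard high-gain scaling of almost disturbance decoupling [6], [7].

Put $P_0=U/C_1$, where $C_1\ge1$ is fixed in the proof of Theorem 1. We use two choices of internal stress $P(t)s_j$.

*Static design (any geometry).* Take $S=\{1,2,3\}$, $s_j=r_j-\frac13(r_1+r_2+r_3)$ and $P\equiv P_0$. These constant vectors are nonzero and satisfy (6).

*Whirling design (balanced points).* Take a balanced whirl $s_j(\varphi(t))$. Let the speed $\nu=\dot\varphi$ be smooth, nondecreasing and zero for $t\le0$, with $|\dot\nu|\le P_0$ and $|\ddot\nu|\le P_0^{3/2}$. Define $P(t)$ by

$$P-m_Q(L+P/k)\nu^2=P_0.\tag{7}$$

If $\epsilon>0$, let $\nu$ increase until $P=\sigma k/2$ and then remain constant. If $\epsilon=0$, take $\nu=P_0t-\sqrt{P_0}$ for $t\ge2/\sqrt{P_0}$.

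Write $\omega=\sqrt P$. In the whirling design $m_Q\nu^2/k\le1/4$ and $P=(P_0+m_QL\nu^2)/(1-m_Q\nu^2/k)$. Thus, in both designs, $\omega$ is nondecreasing and the time derivatives satisfy

$$|P^{(i)}|\le CP_0\,\omega^i,\qquad |s_j^{(i)}|\le C\omega^i,\qquad i=1,2.\tag{8}$$

The points indexed by $S$ are not collinear. Hence there are linear maps $B_j$ with $\sum_{j\in S}w_j(B_jf)=f$ for all $f\in\mathbb R^6$. For $j\notin S$ put $s_j=0$, $B_j=0$ and $\bar F_j=e_3$. Choose constant vectors $\bar F_j$, $j\in S$, so that $\sum_jw_j(\bar F_j)=-G$. We command

$$F_j=Ps_j+\bar F_j+B_jf.\tag{9}$$

Set $\Lambda=\sqrt{P_0/\delta}$ and $\lambda=\Lambda\omega$. The correction $f$ is generated by

$$Z=(\lambda^2Me_L,\ \lambda\mu,\ f,\ \dot f/\lambda),\qquad \ddot f=-\lambda^2(Z_1+4Z_2+6Z_3+4Z_4),\tag{10}$$

starting from $Z(0)=0$.

Finally, put $T_j=|F_j|$ and $b_j=F_j/T_j$. Let $l_j$ solve (3) with $l_j(0)=L+T_j(0)/k$, or let $l_j\equiv L$ if $\epsilon=0$. Apply the thrust

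$$u_j=m_Q\Big(\ddot p_j+\frac{d^2}{dt^2}(l_jb_j)+ge_3\Big)+F_j.\tag{11}$$

This law is causal, since it uses only the pose, velocity and acceleration of the load. The initial state is a state of rest. The motion just constructed solves (1)–(3), so by uniqueness it is the motion produced by (11).

### B. Theoretical analysis

**Theorem 1.** *There is a constant $C_*$ such that, if*

$$U\ge C_*(1+\delta),\qquad \epsilon^2U\le1/C_*,\tag{12}$$

*then the designs above are admissible and the following hold for every disturbance.*

*(a) The static design gives $|e_L(t)|\le C\delta^2/U^2$ for all $t$.*

*(b) For balanced points and $\epsilon>0$, the whirling design gives $\limsup_{t\to\infty}|e_L|\le C\epsilon^2\delta^2/U$.*

*(c) For balanced points and $\epsilon=0$, the whirling design gives*

$$|e_L(t)|\le\frac{C\delta^2}{U^2(1+Ut^2)}\qquad\text{for all }t.$$

*Proof:* We assume that $(1+\delta)/P_0$ and $\epsilon^2P_0$ are sufficiently small. The constants below are then independent of $C_1$.

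*Step 1: the error.* By (2), (6) and (9),

$$\dot\mu=f+\Delta+\sum_j\big(0,\ (R_L-I)r_j\times F_j\big).$$

Suppose that $|Z|\le C_2\delta$, with $C_2$ to be chosen. Then $|F_j|\le CP$ and $|e_L|\le C|Z|/\lambda^2\le C\Lambda^{-4}$. The last sum is therefore $O(|Z|/\Lambda^2)$. Also $|\dot\lambda|/\lambda^2\le C/\Lambda$ by (8). With (5) and (10), this gives

$$\dot Z=\lambda\big(\mathcal AZ+(0,\Delta,0,0)+O(|Z|/\Lambda)\big),$$

where $\mathcal A$ is the block companion matrix of $(x+1)^4$.

Let $V=Z^TQZ$, where $\mathcal A^TQ+Q\mathcal A=-I$. For large $\Lambda$,

$$\dot V\le\lambda\big(-\tfrac12|Z|^2+2\|Q\|\delta|Z|\big).$$

Take a sublevel set of $V$ containing the ball of radius $5\|Q\|\delta$. Choose $C_2$, depending only on $Q$, so that this set lies in $\{|Z|<C_2\delta\}$. The set is invariant. Hence the solution exists for all time, $|Z|\le C_2\delta$, and

$$|e_L(t)|\le\frac{C\delta}{\lambda^2}=\frac{C\delta^2}{P_0P(t)}.\tag{13}$$

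Moreover, $|\ddot p_j|\le C(|\dot\mu|+|\mu|^2)\le C\delta$ and $|f^{(i)}|\le C\delta\lambda^i\le CP_0\omega^i$ for $i=0,1,2$.

*Step 2: tensions and directions.* For $j\notin S$, both $F_j$ and $l_jb_j$ are constant. Thus $T_j=1$, $l_j-L=1/k\le\sigma$ and $u_j=O(P_0)$.

Now fix $j\in S$ and drop the index. Write $F=P(s+\eta)$, with $\eta=(\bar F+Bf)/P$. Since $|\eta|\le C(1+\delta)/P_0\le|s|/2$, the tension is positive. By Step 1 and (8),

$$|\eta^{(i)}|\le C(P_0/P)\,\omega^i,\qquad i=0,1,2.\tag{14}$$

Put $\bar b=s/|s|$ and recall that $|s|$ is constant. The chain rule for $v\mapsto v/|v|$ and $v\mapsto|v|$ gives

$$|(b-\bar b)^{(i)}|\le C(P_0/P)\,\omega^i,\qquad |(T-P|s|)^{(i)}|\le CP_0\,\omega^i,\qquad i=0,1,2.\tag{15}$$

In particular, $|T^{(i)}|\le CP_0\omega^i$ for $i=1,2$.

*Step 3: lengths.* Let $\epsilon>0$ and $\theta=c/k$. Extend $T$ as a constant to $t<0$. This extension is $C^1$, and $k(l-L)$ is its convolution with the probability density $\theta^{-1}\exp(-t/\theta)$ on $t>0$. Since $0<T\le2P|s|\le\sigma k$, the elongation limit holds.

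We have $\omega^2\le Ck$ and $\theta\omega\le C$, and $\omega$ is nondecreasing. Differentiating the convolution and using $l-L=T/k-\theta\dot l$ therefore gives

$$|\dot l|\le CP_0/\omega,\qquad|\ddot l|\le CP_0,\qquad \big|\,l-L-P|s|/k\,\big|\le CP_0/P.\tag{16}$$

These bounds are trivial when $\epsilon=0$.

*Step 4: thrust.* By (8), (15) and (16),

$$\frac{d^2}{dt^2}(lb)=(L+P|s|/k)\,\ddot{\bar b}+O(P_0).$$

In the static design, $\ddot{\bar b}=0$ and $F=O(P_0)$, so $u=O(P_0)$. In the whirling design, $|s|=1$ and $\ddot{\bar b}=-\nu^2s+O(P_0)$. The two large terms in (11) then cancel by (7):

$$u=\big(P-m_Q(L+P/k)\nu^2\big)s+O(P_0)=O(P_0).$$

Thus $|u_j|\le C_3P_0$. Take $C_1=\max(1,C_3)$, and then take $C_*$ large enough for the smallness assumptions above. Statements (a)–(c) follow from (13). $\square$

**Remark 2.** The benefit of whirling persists under small geometric errors. Suppose the $r_j$ lie within a small distance $\gamma$ of a fixed balanced set with whirl $s_j$. In (9), replace $s_j$ by $s_j-B_j\sum_iw_i(s_i)$, which restores (6). This adds to $\eta$ a term whose $i$-th derivative is $O(\gamma\omega^i)$. Hence (14) remains valid while $P\le P_0/\gamma$. Stopping the increase of $P$ at $\min(P_0/\gamma,\sigma k/2)$ gives, under (12) and uniformly in $\gamma$,

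$$\mathcal E_\epsilon(U,\delta)\le C(\gamma+\epsilon^2U)\,\delta^2/U^2.$$

### C. Performance limits in the presence of unstructured disturbances

In this subsection we assume $U\ge1+\delta$. The next three lemmas concern solutions of (1), (2) and (4) with locally integrable tensions. They do not use the cable law (3), and they are proved in Appendix B.

**Lemma 1.** *There is $E_*>0$ such that, if $|e_L|\le E\le E_*$ on an interval $I$ of length $\tau$, then*

$$\sup_I|\mu|\le C\Big(E/\tau+\int_I|\dot\mu|\,dt\Big).$$

We next find a direction in which the cables have almost no effect over a short time. On $I=[t_0,t_0+\tau]$ write

$$y_j(t)-r_j=a_j(t)+d_j(t),\qquad a_j(t)=y_j(t_0)-r_j+(t-t_0)\dot y_j(t_0).$$

There is a polynomial $\xi:I\to\mathbb R^6$ of degree at most five such that

$$\max_I|\xi|=1,\qquad \xi(t)\cdot w_j(a_j(t))\equiv0\quad\text{for all }j.\tag{17}$$

Indeed, the identities impose $7n\le35$ homogeneous linear conditions on $36$ coefficients. This is where $n\le5$ is used. Note that $\xi$ depends only on $\tau$ and on the state at $t_0$.

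Put $z=(t-t_0)/\tau$. Let $\mathcal H$ be the space of functions on $[0,1]$ with basis $z^a$ and $z^a\sin(2\pi iz)$, for integers $0\le a\le5$ and $1\le i\le6$. It is finite dimensional, so all norms on it are equivalent.

**Lemma 2.** *Suppose that $|e_L|\le E\le E_*$ on $I$ and that $\Theta:=\tau\int_I(U+\sum_jT_j)\,dt\le1$. Let $\chi=z^2(1-z)^2h(z)$, where $h\in\mathcal H$ and $\max|h|=1$. Then $|d_j|\le C\Theta$ on $I$, and*

$$\Big|\int_I\chi\,\xi\cdot\Big(G+\Delta+\sum_j\rho_jw_j(d_j)\Big)dt\Big|\le CE/\tau.\tag{18}$$

The third lemma shows that, in the absence of a balanced whirl, no fast motion of any kind can leave the load nearly still.

**Lemma 3.** *Suppose the attachment points are not balanced. There is $\sigma_0>0$, depending only on the physical parameters, such that if $|e_L|\le\sigma_0$ and $|l_j-L|\le\sigma_0$ for all $j$ on $[t-U^{-1/2},t+U^{-1/2}]$, then $\max_j|\dot y_j(t)|\le C\sqrt U$.*

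We also need the virial identity for $Y_j=y_j-r_j$, which follows from (1):

$$\frac{m_Q}2\frac{d^2}{dt^2}|Y_j|^2=m_Q|\dot y_j|^2+Y_j\cdot(u_j-m_Qge_3)-T_j\,Y_j\cdot b_j.\tag{19}$$

Decrease $\sigma_0$ so that $\sigma_0\le\min(E_*,L/2)$, and so that the hypotheses of Lemma 3 imply $Y_j\cdot b_j\ge L/2$.

**Theorem 2.** *Suppose the attachment points are not balanced, $\sigma\le\sigma_0$ and $U\ge1+\delta$. There is a smooth periodic disturbance under which every solution of (1), (2) and (4) on $[0,\infty)$ satisfies*

$$\limsup_{t\to\infty}|e_L(t)|\ge\frac{\delta^2}{CU^2}.$$

*Proof:* Let $\tau=\kappa\sqrt\delta/U$, where $\kappa$ is a small constant. Take the disturbance with components

$$\Delta_i(t)=\frac\delta{\sqrt6}\sin(2\pi it/\tau),\qquad i=1,\dots,6.$$

Since $\delta\le U$, it suffices to consider a solution with $|e_L|\le E\le\sigma_0$ for all large $t$, and to bound $E$ from below.

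By Lemma 3, $|\dot y_j|\le C\sqrt U$ for large $t$. Integrating (19) gives $\int_t^{t+H}T_j\le C(UH+\sqrt U)$ for every $H>0$. Consequently there are arbitrarily late intervals $I=[m\tau,(m+1)\tau]$, with $m$ an integer, on which $\int_I\sum_jT_j\le CU\tau$. On such an interval $\Theta\le CU\tau^2\le C\kappa^2\le1$.

As a function of $z$, the product $h_0=\xi\cdot(G+\Delta)$ belongs to $\mathcal H$. Its coordinates along the functions $z^a\sin(2\pi iz)$ are $\delta/\sqrt6$ times the coefficients of $\xi$. Hence $\max|h_0|\ge\delta/C$.

Apply Lemma 2 with $h=h_0/\max|h_0|$. Equivalence of norms gives $\int_I\chi h_0\,dt\ge\delta\tau/C$, so

$$\delta\tau/C\le CE/\tau+CU^2\tau^3=CE/\tau+C\kappa^2\delta\tau.$$

For small $\kappa$ the last term is absorbed. Therefore $E\ge\delta\tau^2/C=\kappa^2\delta^2/(CU^2)$. $\square$

For balanced points the speeds need not be bounded in terms of $U$. We instead compare the responses to two disturbances with the same past.

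**Theorem 3.** *Let $U\ge1+\delta$ and $\epsilon^2U\le1$. Whether or not the points are balanced, every admissible design has a disturbance with the following property.*

*(a) If $\epsilon>0$, then $\limsup_{t\to\infty}|e_L|\ge\epsilon^2\delta^2/(CU)$.*

*(b) If $\epsilon=0$ and $K(t)$ is the total kinetic energy, then*

$$\max_{[m,m+1]}|e_L|\ge\frac{\delta^2}{CU(U+K(m))},\qquad m=0,1,2,\dots$$

*In particular, $\limsup_{t\to\infty}t^2|e_L(t)|\ge\delta^2/(CU^3)$, and $e_L\to0$ is possible only if $K\to\infty$.*

*Proof:* Suppose the disturbance has been chosen on $[0,t_0)$. By causality, the state at $t_0$ is determined. In this proof put $\omega=1/\epsilon$ if $\epsilon>0$, and $\omega^2=U+K(t_0)$ if $\epsilon=0$. In both cases $\omega^2\ge U$. We claim that some continuation gives

$$\max_{[t_0,t_0+1/\omega]}|e_L|\ge\frac{\delta^2}{CU\omega^2}.\tag{20}$$

Let $\tau=\kappa\sqrt{\delta/U}/\omega$ with $\kappa$ small, and take $\xi$ from (17). Consider the two continuations $\Delta^\pm$ equal to $\pm\delta\xi$ on $I=[t_0,t_0+\tau]$ and to zero afterwards. Let $E$ be the larger of the two maxima in (20). We may assume $E\le E_*$.

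Use the time variable $\omega(t-t_0)\in[0,1]$ and divide all forces by $\omega^2$. The equations become a fixed smooth system: either the inelastic model, or the elastic model with constants $\bar k,\bar c$. Thrust, gravity and disturbance enter it affinely and have size $O(U/\omega^2)$.

Both rescaled motions stay in a fixed compact set of states. For $\epsilon=0$ this follows from the energy estimate $|\dot K|\le CU\sqrt K$, written in the original time. For $\epsilon>0$, integrating (3) and using $|l_j-L|\le L/2$ bounds the integral of each rescaled tension. Since the tensions are nonnegative, the rescaled quadrotor velocities and load momentum have bounded variation. The velocities are then bounded because the $y_j$ are, and the momentum is bounded by Lemma 1.

By Gronwall's inequality, the two rescaled states differ by $O(U/\omega^2)$. The rescaled tensions are smooth functions of the state and, when $\epsilon=0$, of the external forces. In the original units we obtain

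$$T_j^\pm\le C\omega^2,\qquad|F_j^+-F_j^-|+|\rho_j^+-\rho_j^-|\le CU.$$

On $I$ it follows that $\Theta^\pm\le C\omega^2\tau^2\le1$ and $|d_j^\pm|\le C\omega^2\tau^2$. Equation (1) also gives $|d_j^+-d_j^-|\le CU\tau^2$. Hence

$$|\rho_j^+d_j^+-\rho_j^-d_j^-|\le CU\omega^2\tau^2=C\kappa^2\delta.$$

Apply (18) to both motions with $h=1$ and subtract:

$$\delta\tau/C\le2\delta\int_I\chi|\xi|^2dt\le CE/\tau+C\kappa^2\delta\tau.$$

For small $\kappa$ this gives $E\ge\delta\tau^2/C$, which is (20).

Repeat the construction at $t_0=m\epsilon$ in case (a) and at $t_0=m$ in case (b). By causality, later choices do not affect earlier errors. This proves (a) and the displayed bound in (b). The last two assertions follow from $|d\sqrt K/dt|\le CU$. $\square$

Combining Theorems 1–3 answers the question posed in the Introduction.

**Corollary 1.** *Let $3\le n\le5$, with no three attachment points collinear. Assume (12), and assume $\sigma\le\sigma_0$ if the points are not balanced. Then*

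$$\mathcal E_\epsilon(U,\delta)\asymp\begin{cases}\epsilon^2\delta^2/U,&\text{if the points are balanced},\\[2pt] \delta^2/U^2,&\text{otherwise.}\end{cases}$$

*In particular, $\mathcal E_0(U,\delta)=0$ if and only if the points are balanced.*

## V. An Explicit Example

The load simulated in [1] has attachment points $(\pm0.5,\pm1,0.1)$. Numbered cyclically, they satisfy $r_1-r_2+r_3-r_4=0$. For inelastic cables and no disturbance, put

$$T=m_QL\nu^2,\qquad a=\frac{m_Lg}{4T},\qquad b_j=(-1)^j\sqrt{1-a^2}\,(\cos\nu t,\sin\nu t,0)+ae_3.$$

Whenever $a<1$, substitution in (1) and (2) shows that the load stays at rest with

$$u_j=(m_Q+m_L/4)\,ge_3.$$

This is the ordinary hover thrust, whatever the value of $\nu$.

Take $m_Q=0.755$ kg and $m_L=2$ kg as in [1], and shorten the cables to $L=0.4$ m so that they cannot meet. At $\nu=15$ rad/s, a thrust of $12.3$ N per quadrotor sustains a tension of $68$ N. The tension at an ordinary hover is $4.9$ N. Holding the same cable forces statically would require about $69$ N of thrust.

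Now move $r_1$ outward along its diagonal by a small distance $\gamma$. All three equalities between opposite pairs are broken, and no three of the points form an equilateral triangle. Under (12), the value $\mathcal E_0$ therefore changes from zero to a positive number. By Remark 2, this number is $O(\gamma\delta^2/U^2)$.

## VI. Conclusions

For three to five quadrotors with large but bounded thrust, we determined up to constants how accurately a rigid load can be held against bounded disturbances. For unbalanced attachment points, further stiffening of the cables does not improve the order of the error. For balanced points the best error is proportional to the cable compliance. With inelastic cables it decays at the optimal rate $t^{-2}$.

These statements concern the idealized model of Section II. Exact rejection requires unbounded kinetic energy, and in practice drag, cable strength and attitude bandwidth would limit the useful speed. We have not treated these effects, errors in the initial state or in the measurements, or moving reference poses. An explicit description of the balanced sets of five points also remains open.

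## Appendix

### A. Proof of Proposition 1

*Whirls with $|S|=3$.* Taking moments about the side opposite $r_j$ shows that $s_j$ is parallel to the plane of the triangle. Identify this plane with $\mathbb C$. Three unit vectors with zero sum satisfy $s_j=\zeta^{j-1}s_1$, where $\zeta$ is a primitive cube root of unity, constant by continuity. The total moment is $\operatorname{Im}(s_1\sum_j\bar r_j\zeta^{j-1})$. It vanishes for every unit $s_1$ exactly when $\sum_j\bar r_j\zeta^{j-1}=0$. This holds for one of the two values of $\zeta$ exactly when the triangle is equilateral.

*Whirls with $|S|=4$: sufficiency.* Suppose $|r_1-r_2|=|r_3-r_4|$, and take an oriented plane containing both difference vectors. Let $s_1=-s_2$ be the direction of $r_1-r_2$ rotated by $\varphi$ in this plane. Let $s_4=-s_3$ be the direction of $r_3-r_4$ rotated by $\varphi$. The forces cancel, and the two couples are opposite.

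*Whirls with $|S|=4$: necessity.* Put $A_i=(s_1+s_{i+1})/2$ for $i=1,2,3$. Since $\sum_js_j=0$,

$$s_1=A_1+A_2+A_3,\qquad s_{i+1}=2A_i-s_1.$$

The equalities $|s_{i+1}|=|s_1|$ imply that the $A_i$ are pairwise orthogonal for every $\varphi$. The moment equation becomes

$$\sum_{i=1}^3v_i\times A_i=0,\qquad v_i=2(r_1+r_{i+1})-\sum_{j=1}^4r_j.\tag{21}$$

We have $v_2\cdot v_3=|r_1-r_2|^2-|r_3-r_4|^2$, and the other two products correspond to the other two pairings. It therefore suffices to show that two of the $v_i$ are orthogonal. Regard each $A_i$ as a linear map of $(\cos\varphi,\sin\varphi)$.

*Case 1: one map, say $A_1$, has rank two.* Let $\Pi$ be its image, $\mathbf n$ a unit normal to $\Pi$, and $JX=\mathbf n\times X$. Use $X=A_1\in\Pi$ as the variable. Orthogonality to $X$ gives

$$A_i=t_iJX+\ell_i(X)\mathbf n,\qquad i=2,3,$$

with constants $t_i$ and linear forms $\ell_i$. Moreover, $t_2t_3|X|^2+\ell_2(X)\ell_3(X)\equiv0$. Evaluating at a nonzero point of $\ker\ell_2$ gives $t_2t_3=0$. Hence one of $\ell_2,\ell_3$ vanishes identically. By symmetry assume $t_3=0$.

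Write $v_i=v_i'+z_i\mathbf n$ with $v_i'\in\Pi$. The normal and planar parts of (21) give

$$v_1'=t_2Jv_2',\qquad z_1JX-t_2z_2X=\ell_2(X)Jv_2'+\ell_3(X)Jv_3'.$$

In the second identity, the right side has rank at most one, while the left side has determinant $z_1^2+t_2^2z_2^2$. Thus $z_1=0$ and $v_1\cdot v_2=t_2Jv_2'\cdot v_2'=0$.

*Case 2: all three maps have rank at most one.* There is an orthonormal basis $\mathbf n_i$ with $A_i=a_i(\varphi)\mathbf n_i$. The triples $(a_1,a_2,a_3)$ are the coordinates of $s_1$, so they span a plane $N^\perp$ with $N\ne0$. By (21) there is a vector $X$ such that

$$v_i\times\mathbf n_i=N_iX,\qquad\text{and hence}\qquad N_i\,X\cdot\mathbf n_i=0,\qquad i=1,2,3.$$

If $X=0$, or if two of the $N_i$ vanish, then two of the $v_i$ are multiples of the corresponding $\mathbf n_i$ and are orthogonal. Otherwise exactly one $N_i$ vanishes, say $N_3$, and $X$ is a nonzero multiple of $\mathbf n_3$. Then $v_3$ is a multiple of $\mathbf n_3$ and $v_1\perp\mathbf n_3$, so $v_1\cdot v_3=0$. $\square$

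### B. Proofs of Lemmas 1–3

*Proof of Lemma 1:* Integrating (5) over $I$ gives, for every $t\in I$,

$$\tau|\mu(t)|\le\tau\int_I|\dot\mu|+CE+CE\tau\sup_I|\mu|.$$

For small $E_*$ the last term can be absorbed. $\square$

*Proof of Lemma 2:* By (1), $|d_j|\le\tau\int_I|\ddot y_j|\le C\Theta$. Since $F_j=\rho_j(y_j-p_j)$, $p_j=r_j+O(E)$ and $l_j\ge L/2$, equation (2) reads

$$\dot\mu=G+\Delta+\sum_j\rho_jw_j(a_j+d_j)+O\Big(E\sum_jT_j\Big).$$

Take the scalar product with $\chi\xi$ and integrate. The terms containing $a_j$ vanish by (17). The remainder contributes $O(E/\tau)$, because $\Theta\le1$.

Lemma 1 gives $|\mu|\le C/\tau$, and equivalence of norms gives $|(\chi\xi)^{(i)}|\le C\tau^{-i}$ for $i\le2$. Both $\chi$ and $\dot\chi$ vanish at the ends of $I$. Two integrations by parts and (5) yield

$$\int_I\chi\xi\cdot\dot\mu\,dt=\int_I(\chi\xi)^{(2)}\cdot Me_L\,dt+O\big(E\sup_I|\mu|\big)=O(E/\tau).\qquad\square$$

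*Proof of Lemma 3:* Put $v=\max_j|\dot y_j|$. If the lemma fails, there is a sequence of solutions on intervals $[t_i-U_i^{-1/2},t_i+U_i^{-1/2}]$ for which $e_L$ and $l_j-L$ tend uniformly to zero and $v(t_i)/\sqrt{U_i}\to\infty$.

We use the standard point selection of blow-up analysis (compare [12]). Let $t_i'$ maximize $(U_i^{-1/2}-|t-t_i|)\,v(t)$. Put $D_i=U_i^{-1/2}-|t_i'-t_i|$ and $V_i=v(t_i')$. Then $D_iV_i\to\infty$, $V_i^2/U_i\to\infty$, and $v\le2V_i$ within distance $D_i/2$ of $t_i'$.

Use the time $V_i(t-t_i')$ and divide all forces by $V_i^2$. We obtain solutions on intervals exhausting $\mathbb R$. Thrust, gravity and disturbance tend uniformly to zero, and

$$|\dot Y_j|\le2,\qquad\max_j|\dot Y_j(0)|=1,\qquad Y_j=Lb_j+o(1).$$

Integrating (19) shows that the nonnegative tensions are bounded in $L^1_{\rm loc}$. The same identity bounds $d^2|Y_j|^2/dt^2$ from above. Since $|Y_j|^2\to L^2$ uniformly, Taylor's inequality in both time directions gives $Y_j\cdot\dot Y_j\to0$ locally uniformly. Furthermore,

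$$m_Q\frac d{dt}(Y_j\times\dot Y_j)=-T_j\,Y_j\times b_j+o(1)\longrightarrow0\quad\text{in }L^1_{\rm loc}.$$

Along a subsequence, $Y_j$ therefore converges locally uniformly, and $Y_j\times\dot Y_j$ converges locally uniformly to a constant vector. By the identity

$$|Y_j|^2\dot Y_j=(Y_j\cdot\dot Y_j)Y_j+(Y_j\times\dot Y_j)\times Y_j,$$

the velocities converge locally uniformly too. Each limit is a uniform great-circle motion $Ls_j(\omega_jt)$ with $\omega_j\ge0$, and $\max_j\omega_j=1/L$.

It remains to pass to the limit in the load equation. By (2), $\dot\mu$ is bounded in $L^1_{\rm loc}$, so $\mu$ is locally bounded by Lemma 1. By (5), $\mu=M\dot e_L+o(1)$, which tends to zero in distributions. On the other hand, (1) and (2) give

$$\dot\mu=-m_Q\sum_jw_j(\ddot Y_j)+o(1)\quad\text{in }L^1_{\rm loc}.$$

In the limit,

$$\sum_j\omega_j^2\,w_j\big(s_j(\omega_jt)\big)\equiv0.$$

Sinusoids of different frequencies are linearly independent. Hence the indices with $\omega_j=1/L$ form a balanced whirl, a contradiction. $\square$

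## References

[1] J. R. Goodman, J. S. Cely, T. Beckers and L. J. Colombo, "Geometric control for load transportation with quadrotor UAVs by elastic cables," arXiv:2111.00777, 2021.

[2] J. R. Goodman and L. J. Colombo, "Geometric control of two quadrotors carrying a rigid rod with elastic cables," arXiv:2104.06155, 2021.

[3] T. Lee, "Geometric control of quadrotor UAVs transporting a cable-suspended rigid body," *IEEE Transactions on Control Systems Technology*, vol. 26, no. 1, pp. 255–264, 2018.

[4] K. Sreenath and V. Kumar, "Dynamics, control and planning for cooperative manipulation of payloads suspended by cables from multiple quadrotor robots," in *Robotics: Science and Systems*, 2013.

[5] L. Qian and H. H. T. Liu, "Robust control study for tethered payload transportation using multiple quadrotors," *Journal of Guidance, Control, and Dynamics*, 2022, doi:10.2514/1.G006173.

[6] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Transactions on Automatic Control*, vol. 26, 1981.

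[7] R. Marino, W. Respondek and A. J. van der Schaft, "Almost disturbance decoupling for single-input single-output nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 34, 1989.

[8] C. Gabellieri and A. Franchi, "On the existence of static equilibria of a cable-suspended load with non-stopping flying carriers," arXiv:2402.19315, 2024.

[9] P. van Goor, C. Gabellieri and A. Franchi, "The geometry of coordinated trajectories for non-stop flying carriers holding a cable-suspended load," arXiv:2603.17225, 2026.

[10] E. Foss, A. Tai, C. Bosio and M. W. Mueller, "Reducing the power required for multi-UAV tethered payload transportation via a rotating equilibrium," arXiv:2603.06955, 2026.

[11] J. P. Den Hartog, *Mechanical Vibrations*, 4th ed. McGraw-Hill, 1956.

[12] P. Poláčik, P. Quittner and P. Souplet, "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I," *Duke Mathematical Journal*, vol. 139, 2007.
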